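\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Message Complexity of Decentralised Proximal-Gradient Algorithms on Every Graph, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents on a connected graph who minimise the mean of their private convex functions, each the sum of a smooth and a nonsmooth term, using gradient and proximal oracles. We ask how many messages, that is, vectors sent across edges, they need in total. For randomised linear-span algorithms, in sufficiently high dimension and at small tolerance, we determine the optimal expected number of messages on every graph up to a factor $O(\log^2n)$. It is governed by $\nu=\max_{1\le m\le n/2}\sqrt{n/m}\,\bar\rho(m)$, where $\bar\rho(m)$ is the mean distance from an agent to the $m$th nearest other agent. For smooth strongly convex problems with condition number $\kappa\ge n$, the answer is $\nu\sqrt\kappa\log(1/\eps)$ up to this factor, whereas deterministic span algorithms need order $n\sqrt\kappa\log(1/\eps)$ messages on every graph. Corresponding bounds hold without strong convexity for composite problems that have a saddle point, which is the setting of PG-EXTRA. The parameter $\nu$ has order $\sqrt n$ on square grids. On expanders, hypercubes and cubic grids of dimension at least three, it has order $\sqrt n$ and the logarithmic factor can be removed. The upper bounds come from a multilevel accelerated token algorithm, for which the agents must know the graph and the problem constants and share a random seed.
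\end{abstract}

\section{Introduction}
Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph whose $n\ge2$ vertices are agents, and suppose that the agents wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}F(x):=\frac1n\sum_{i=1}^n\bigl(f_i(x)+g_i(x)\bigr).
\end{equation}
Here each $f_i\colon\R^p\to\R$ is convex with $L$-Lipschitz gradient, and each $g_i\colon\R^p\to\R\cup\{+\infty\}$ is proper, lsc and convex. Only agent $i$ can evaluate $\nabla f_i$ and the proximal operator of $g_i$. A \emph{message} is one vector of $\R^p$ sent across one edge. The total number of messages is the relevant cost when transmissions consume energy or compete for a shared channel. Our subject is how this number depends on $G$.

\subsection{Background and contribution}
\subsubsection{Decentralised algorithms}
Standard methods for \eqref{eq:problem} include PG-EXTRA~\cite{pgextra} and NIDS~\cite{nids}. Recently, Pu, Tam and Timms~\cite{ptt} added momentum to PG-EXTRA and improved its squared residuals to $o(1/k^2)$ after $k$ iterations, without restricting the problem class. All of these methods make every agent transmit in every iteration, so an iteration costs at least $n$ messages. It is natural to ask whether an accelerated rate really needs this much traffic.

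The established complexity theory counts synchronous rounds, in each of which all edges may be used. Arjevani and Shamir~\cite{as} proved lower bounds for complete networks. Scaman, Bach, Bubeck, Lee and Massouli\'e~\cite{scaman17,scaman18} gave algorithms and lower bounds in terms of the diameter and the spectral gap; see also~\cite{ksr}. Tyurin~\cite{tyurin} studies running time under limited edge bandwidth. These resources differ from the total traffic. In particular, a method that is optimal in rounds may send far more messages than necessary.

\subsubsection{Partial participation and variance reduction}
If oracle calls are counted in place of messages, the picture is known. For smooth strongly convex sums with condition number $\kappa$, and ignoring logarithms, deterministic methods need $n\sqrt\kappa$ calls and randomised methods need $n+\sqrt{n\kappa}$~\cite{ws,lanzhou,katyusha}. Randomised methods gain by consulting few agents at a time. On a sparse graph, however, these agents must first be reached.

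One approach is to pass a token along a random walk~\cite{jrj,walkman}. Hendrikx~\cite{hendrikx} developed accelerated token methods for the complete graph, and extended them to other graphs by modifying the communication step. Even~\cite{even} obtained upper and lower bounds involving the hitting time of a prescribed Markov chain. Yeh and Chen~\cite{yeh} give lower bounds for several tokens on a complete graph. Accelerated asynchronous gossip is analysed in~\cite{dadao}. We know of no earlier result that identifies, on a general graph, the number of messages needed by the best algorithm.

Routing a standard variance-reduced method does not settle the question. Such a method keeps the accelerated iteration count if it samples about $b$ agents per iteration and consults all agents once every $b$ iterations. On a square grid, connecting $b$ random agents takes about $\sqrt{nb}$ edges. The best choice of $b$ therefore costs about $n^{2/3}$ messages per iteration. We shall see that the correct exponent is $1/2$.

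\subsubsection{Contribution}
Let $\rho_m(i)$ be the distance from agent $i$ to the $m$th nearest other agent, and put
\begin{equation}\label{eq:nu}
\bar\rho(m)=\frac1n\sum_{i=1}^n\rho_m(i),\qquad
\nu=\nu(G)=\max_{1\le m\le n/2}\sqrt{\frac nm}\;\bar\rho(m).
\end{equation}
Let $\mathsf m^*$ be the least expected number of messages with which a randomised span algorithm (Definition~\ref{def:alg}) guarantees expected error $\eps$. We assume that the dimension $p$ is sufficiently large; only the lower bounds need this. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following on every connected graph, with absolute constants $c,C>0$.
\begin{itemize}
\item Suppose that \eqref{eq:problem} has a solution of norm at most $R$, certified by subgradients of the $g_i$ with root mean square norm at most $M$. Let the error combine objective and consensus errors as in \eqref{eq:err}. If $Q:=\sqrt{LR^2/\eps}+MR/\eps\ge32$, then
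\begin{equation}\label{eq:main1}
c\,(n+\nu Q)\le\mathsf m^*\le C\,(n\log Q+\nu Q\log^2n).
\end{equation}
\item Suppose that $g_i=0$, that the $f_i$ are $\mu$-strongly convex, and that $\kappa:=L/\mu\ge2$. For a relative objective error $\eps\le1/256$,
\begin{equation}\label{eq:main2}
c\Bigl(\frac n{\log n}+\nu\sqrt\kappa\Bigr)\log\frac1\eps\le\mathsf m^*\le C\,(n+\nu\sqrt\kappa\log^2n)\log\frac1\eps .
\end{equation}
\item For deterministic span algorithms, the corresponding complexities are $\Theta(nQ)$ and $\Theta(n\sqrt\kappa\log(1/\eps))$, whatever the graph.
\end{itemize}
Since $n\log Q\le n\log n+Q$, the two sides of \eqref{eq:main1} differ by a factor $O(\log^2n)$, as do those of \eqref{eq:main2}. If $|\mathcal V|=n$ and balls grow at least like $r^\alpha$ with $\alpha>2$, then $\nu$ has order $\sqrt n$ and the factor $\log^2n$ can be dropped. For $\kappa\ge n$, a three-dimensional grid is thus as economical as the complete graph, up to a constant. No deterministic span algorithm, Fast PG-EXTRA included, comes within a factor $o(\sqrt n)$ of this.

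The upper bounds rest on an accelerated method that consults a batch of $b$ agents only once in about $\sqrt b$ iterations, for all dyadic scales of $b$ at once. It uses the nested gradient estimator that Zhou, Xu and Gu~\cite{snvrg} introduced for nonconvex problems, and Allen-Zhu's pull towards a snapshot~\cite{katyusha}. It also uses several proximal centres, as in gradient sliding~\cite{sliding,zj}. What is new is a combination of these devices whose iteration count does not grow with the number of levels. The lower bounds start from Nesterov's chain~\cite{nesterov}, split among agents as in~\cite{as,scaman17} and assigned at random as in~\cite{ws}. Here the new step is geometric: the links are hidden in clusters chosen by a covering argument, and this produces exactly the quantity \eqref{eq:nu}.

Section~\ref{sec:ml} analyses the multilevel method without reference to a network, and Section~\ref{sec:token} implements it on $G$. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:examples} evaluates the results on common networks, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{sec:app} replaces the span assumption by bounds on the number of steps and the norms of the queries.

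\subsection{Notation and preliminaries}
Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. The $k$th coordinate of $x\in\R^p$ is $x[k]$, the standard basis is $e_1,\dots,e_p$, and $t_+=\max\{t,0\}$. We write $f=\frac1n\sum_if_i$. For a list $S$ of agents, possibly with repetitions, $f_S$ is the mean of the $f_i$ over the list.

\subsubsection{Communication networks}
Let $d$ be the graph distance and $D$ the diameter. For $0\le m<n$, the number $\rho_m(i)$ is the least $r$ such that at least $m+1$ agents, counting $i$, lie within distance $r$ of $i$. Hence $\rho_0=0$, at most $m$ agents lie at distance less than $\rho_m(i)$ from $i$, and
\[
|\rho_m(i)-\rho_m(i')|\le d(i,i').
\]
Since $\rho_1=1$ and $\rho_m\le\min\{m,D\}$, we have
\begin{equation}\label{eq:range}
\sqrt n\le\nu\le\sqrt{nD}\le n.
\end{equation}
We write $\St(b)$ for the expected number of edges in a smallest subtree of $G$ containing $b$ independent, uniformly random agents.

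\subsubsection{Convex functions and problem classes}
For $L,M,R>0$, the class $\mathcal C(L,M,R)$ consists of the problems \eqref{eq:problem} for which there are $x^*$ and $r_i^*\in\partial g_i(x^*)$ with
\[
\sum_{i=1}^n\bigl(\nabla f_i(x^*)+r_i^*\bigr)=0,\qquad\|x^*\|\le R,\qquad\frac1n\sum_{i=1}^n\|r_i^*\|^2\le M^2.
\]
The existence of such a point is the saddle point assumption of~\cite{ptt}. As the $g_i$ may encode constraints, an approximate solution consists of a point $x$ and local copies $x_1,\dots,x_n$. Its error is
\begin{equation}\label{eq:err}
\err=f(x)+\frac1n\sum_{i=1}^ng_i(x_i)-F(x^*)+2M\delta,\qquad\text{where }\delta^2=\frac1n\sum_{i=1}^n\|x_i-x\|^2.
\end{equation}
The subgradient inequalities at $x^*$ give
\begin{equation}\label{eq:dual}
f(x)+\frac1n\sum_{i=1}^ng_i(x_i)-F(x^*)\ge\frac1n\sum_{i=1}^n\langle r_i^*,x_i-x\rangle\ge-M\delta.
\end{equation}
Thus $\err$ bounds both $M\delta$ and the absolute value of the left side of \eqref{eq:dual}. If each $g_i$ is $M_i$-Lipschitz and $\frac1n\sum_iM_i^2\le M^2$, then $\err\ge F(x)-F(x^*)$ for every choice of the local copies.

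The class $\mathcal S(\mu,L)$ consists of the problems with $g_i=0$ and every $f_i$ being $\mu$-strongly convex. On this class, the error of $x$ is $(f(x)-\min f)/(f(0)-\min f)$, and we exclude the trivial case that $0$ is the minimiser.

We use two standard facts~\cite{nesterov,bc}. First, a convex function $\psi$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
\|\nabla\psi(u)-\nabla\psi(y)\|^2\le2L\bigl(\psi(u)-\psi(y)-\langle\nabla\psi(y),u-y\rangle\bigr).
\end{equation}
Second, for proper lsc convex $g$ and $\lambda>0$, the Moreau envelope $g^\lambda(x)=\min_y\{g(y)+\|y-x\|^2/(2\lambda)\}$ is convex. Its gradient is $(x-\prox_{\lambda g}(x))/\lambda$, which is $1/\lambda$-Lipschitz.

\subsubsection{Algorithms}
We adapt the black-box model of~\cite{as,scaman17} to count messages.

\begin{definition}[Span algorithm]\label{def:alg}
Each agent $i$ has a memory subspace $\mathcal M_i\subseteq\R^p$, initially $\{0\}$. At each step the algorithm takes one of the following actions, chosen as a function of a random seed and of all oracle answers obtained so far by any agent.
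\begin{enumerate}[(i)]
\item (Query) An agent $i$ picks $x\in\mathcal M_i$ and $\lambda>0$. It obtains $f_i(x)$, $\nabla f_i(x)$, $\prox_{\lambda g_i}(x)$ and $\prox_{\lambda(f_i+g_i)}(x)$, and the three vectors are adjoined to $\mathcal M_i$.
\item (Message) For an edge $(i,i')$, the space $\mathcal M_{i'}$ is replaced by $\mathcal M_{i'}+\mathcal M_i$.
\item (Stop) Some agent $i$ outputs a point $x\in\mathcal M_i$. On $\mathcal C(L,M,R)$, local copies are also specified.
\end{enumerate}
The algorithm must stop almost surely. It is \emph{deterministic} if it ignores the seed.
\end{definition}

This model is generous: local computation and scheduling are free, and a message carries an entire memory. The lower bounds hold despite these allowances. The algorithm of Section~\ref{sec:token} sends one vector per message, and its schedule depends only on the graph, the constants and the seed.

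\section{Multilevel accelerated gradient algorithm}\label{sec:ml}
In this section we minimise the smooth function $f$ and ignore the network. The iterations $1,\dots,N$, where $N=2^J$, are divided at each \emph{level} $j$ into consecutive \emph{blocks} of length $2^j$. Let $\bar x_j^t$ and $\bar z_j^t$ be the means of the iterates $x^s$ and $z^s$ over the level-$j$ block preceding the one that contains $t$. In the first block, these means are defined to be $x^0$ and $z^0$. In particular, $\bar x_0^t=x^{t-1}$ and $\bar z_0^t=z^{t-1}$.

\begin{algorithm}[!ht]
\caption{Multilevel accelerated gradient algorithm.}\label{alg:ml}
\begin{algorithmic}[1]
\STATE Choose $x^0,z^0\in\R^p$, and integers $J\ge5$ and $1\le K\le J$.
\STATE Choose weights $\omega_0,\dots,\omega_{K-1}>0$ with sum at most $1$, and put $\omega_K=0$.
\STATE Put $N=2^J$, $\tau=16/N$ and
\begin{gather*}
\theta_j=\frac{\omega_{j-1}+\omega_j}{2^{j+1}}\quad(1\le j\le K),\qquad\theta_0=1-\tau-\sum_{j=1}^K\theta_j,\\
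w_0=L\tau(1+\omega_0),\qquad w_j=\frac{L\tau\omega_j}{2^j}\quad(1\le j<K),\qquad b_j=\Bigl\lceil\frac{8\cdot4^j}{\omega_j^2}\Bigr\rceil\quad(0\le j<K).
\end{gather*}
\FOR{$t=1,\dots,N$}
\STATE For each $j<K$ such that a level-$j$ block starts at $t$, draw a new list $S_j$ of $b_j$ independent uniform agents.
\STATE Put $u_0=\tau z^{t-1}+\sum_{j=0}^K\theta_j\bar x_j^t$ and $u_j=\bar x_j^t$ for $1\le j\le K$, and compute
\begin{align*}
v^t&=\nabla f(u_K)+\sum_{j<K}\bigl(\nabla f_{S_j}(u_j)-\nabla f_{S_j}(u_{j+1})\bigr),\\
z^t&=\Bigl(\sum_{j<K}w_j\bar z_j^t-v^t\Bigr)\Big/\sum_{j<K}w_j,\qquad
x^t=\tau z^t+\sum_{j=0}^K\theta_j\bar x_j^t.
\end{align*}
\ENDFOR
\STATE Return $\hat x=\frac1N\sum_{t=1}^Nx^t$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Role of the parameters]
The $j$th summand of $v^t$ is constant throughout a level-$j$ block, so it is computed once per block. Its sampling error persists for $2^j$ iterations and becomes correlated with the iterates. The proximal weight $w_j$ pays for this correlation, and the momentum weights $\theta_j$ and $\theta_{j+1}$ pay for the variance. The weights $\omega_j$ divide a fixed budget among the levels.
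\end{remark}

\begin{theorem}\label{thm:ml}
Suppose that $f_1,\dots,f_n$ are convex with $L$-Lipschitz gradients and that $f_{\inf}:=\inf f$ is finite. Then, for every $x\in\R^p$, Algorithm~\ref{alg:ml} satisfies
\begin{equation}\label{eq:epoch}
\E f(\hat x)-f_{\inf}\le\frac18\bigl(f(x^0)-f_{\inf}\bigr)+\bigl(f(x)-f_{\inf}\bigr)+\frac{16L}{N^2}\|z^0-x\|^2.
\end{equation}
This remains true if every $f_{S_j}$ is replaced by $f$.
\end{theorem}

\begin{proof}
We have $\tau\le1/2$ and $\sum_{j\ge1}\theta_j\le1/2$, so $\theta_0\ge0$. Moreover,
\begin{equation}\label{eq:budget}
\sum_{j=0}^K2^j\theta_j\le2,\qquad\sum_{j<K}2^jw_j\le2L\tau.
\end{equation}
Fix $t$ and omit it from $\bar x_j^t$ and $\bar z_j^t$. Let $\tilde f(y)=f(u_0)+\langle\nabla f(u_0),y-u_0\rangle$, and put $B_j=f(u_j)-\tilde f(u_j)\ge0$, so that $B_0=0$. The point $x^t$ is a convex combination of $z^t$ and the $\bar x_j$, and $x^t-u_0=\tau(z^t-z^{t-1})$. Smoothness of $f$ and the inequality $\tilde f\le f$ therefore give
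\begin{equation}\label{eq:step1}
\begin{aligned}
f(x^t)&\le\tau\tilde f(z^t)+\sum_{j=0}^K\theta_j\tilde f(\bar x_j)+\frac{L\tau^2}2\|z^t-z^{t-1}\|^2\\
&\le\tau f(x)+\tau\langle\nabla f(u_0),z^t-x\rangle+\sum_{j=0}^K\theta_jf(\bar x_j)-\sum_{j=1}^K\theta_jB_j+\frac{L\tau^2}2\|z^t-z^{t-1}\|^2.
\end{aligned}
\end{equation}
By telescoping, $v^t=\nabla f(u_0)+\sum_{j<K}\zeta_j$, where
\[
\zeta_j=\nabla f_{S_j}(u_j)-\nabla f_{S_j}(u_{j+1})-\nabla f(u_j)+\nabla f(u_{j+1}).
\]
The update of $z^t$ says that $v^t=\sum_{j<K}w_j(\bar z_j-z^t)$. Hence
\[
\langle v^t,z^t-x\rangle=\sum_{j<K}\frac{w_j}2\bigl(\|\bar z_j-x\|^2-\|z^t-x\|^2-\|z^t-\bar z_j\|^2\bigr).
\]
Young's inequality gives
\[
-\langle\zeta_j,z^t-x\rangle\le-\langle\zeta_j,\bar z_j-x\rangle+\frac{2^j}{2L\tau\omega_j}\|\zeta_j\|^2+\frac{L\tau\omega_j}{2^{j+1}}\|z^t-\bar z_j\|^2.
\]
Substitute the last two displays into \eqref{eq:step1}. By the choice of $w_j$, all the terms $\|z^t-\bar z_j\|^2$ cancel, including $\|z^t-z^{t-1}\|^2$. What remains is
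\begin{equation}\label{eq:step2}
\begin{aligned}
f(x^t)\le{}&\tau f(x)+\sum_{j=0}^K\theta_jf(\bar x_j)+\frac\tau2\sum_{j<K}w_j\bigl(\|\bar z_j-x\|^2-\|z^t-x\|^2\bigr)\\
&-\tau\sum_{j<K}\langle\zeta_j,\bar z_j-x\rangle+\sum_{j<K}\frac{2^j}{2L\omega_j}\|\zeta_j\|^2-\sum_{j=1}^K\theta_jB_j.
\end{aligned}
\end{equation}

We show that the second line has nonpositive expectation. The points $u_j$, $u_{j+1}$ and $\bar z_j$ are determined before the current list $S_j$ is drawn. Consequently $\E\langle\zeta_j,\bar z_j-x\rangle=0$ and
\[
\E\|\zeta_j\|^2\le\frac1{b_j}\E\Bigl[\frac1n\sum_{i=1}^n\|\nabla f_i(u_j)-\nabla f_i(u_{j+1})\|^2\Bigr]\le\frac{4L}{b_j}\E(B_j+B_{j+1}).
\]
For the second inequality, insert $\nabla f_i(u_0)$ and apply \eqref{eq:coco} twice. This estimate holds for every outcome, so it does not matter that $u_0$ may depend on $S_j$. The choice of $b_j$ now yields
\[
\sum_{j<K}\frac{2^j}{2L\omega_j}\E\|\zeta_j\|^2\le\sum_{j<K}\frac{\omega_j}{2^{j+2}}\E(B_j+B_{j+1})\le\sum_{j=1}^K\theta_j\E B_j,
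\]
as required. If $f_{S_j}$ is replaced by $f$, then $\zeta_j=0$ and the same conclusion is immediate.

Finally, for a nonnegative convex function $\psi$, Jensen's inequality on each block gives
\[
\sum_{t=1}^N\psi(\bar x_j^t)\le2^j\psi(x^0)+\sum_{t=1}^N\psi(x^t),
\]
and likewise for $z$. Apply this to $f-f_{\inf}$ and to $\|\cdot-x\|^2$. Subtract $f_{\inf}$ from both sides of \eqref{eq:step2}, take expectations and sum over $t$. Using $\sum_j\theta_j=1-\tau$ and \eqref{eq:budget}, we obtain
\[
\tau\sum_{t=1}^N\bigl(\E f(x^t)-f_{\inf}\bigr)\le2\bigl(f(x^0)-f_{\inf}\bigr)+\tau N\bigl(f(x)-f_{\inf}\bigr)+L\tau^2\|z^0-x\|^2.
\]
Division by $\tau N=16$ and convexity of $f$ give \eqref{eq:epoch}.
\end{proof}

\section{Multilevel token algorithm}\label{sec:token}
We now run Algorithm~\ref{alg:ml} on the network. Each level has a token, which carries a bounded number of vectors and moves to a random agent once per block. Thus no agent has a permanent coordinating role. For $0\le j\le K$, define
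\[
X_j=\sum_{l=j}^K\theta_l\bar x_l,\qquad Z_j=\sum_{j\le l<K}w_l\bar z_l,\qquad
V_j=\nabla f(u_K)+\sum_{j\le l<K}\bigl(\nabla f_{S_l}(u_l)-\nabla f_{S_l}(u_{l+1})\bigr).
\]
These three vectors are constant throughout each level-$j$ block. The implementation is Algorithm~\ref{alg:token}, in which all transfers between tokens follow shortest paths.

\begin{algorithm}[!ht]
\caption{Token implementation of Algorithm~\ref{alg:ml}.}\label{alg:token}
\begin{algorithmic}[1]
\STATE All agents know $x^0$ and $z^0$. Token $j\in\{0,\dots,K\}$ stores $\bar x_j$, $\bar z_j$, $X_j$, $Z_j$, $V_j$ and the sums of $x^t$ and $z^t$ over its current block. Token $K$ also stores the sum of all the $x^t$.
\FOR{$t=1,\dots,N$}
\FOR{each level $j$ whose block starts at $t$, in decreasing order}
\STATE Move token $j$ to an independent uniform agent.
\STATE If $j=K$, send $u_K$ down a spanning tree and accumulate $\nabla f(u_K)$ back up it.
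\STATE If $j<K$, fetch $u_{j+1},X_{j+1},Z_{j+1},V_{j+1}$ from token $j+1$ and form $u_j$. Send $u_j$ and $u_{j+1}$ down a smallest tree joining the token to $S_j$, and accumulate $\nabla f_{S_j}(u_j)-\nabla f_{S_j}(u_{j+1})$ back up it.
\STATE Form $X_j$, $Z_j$ and $V_j$.
\ENDFOR
\STATE At token $0$, compute $z^t=(Z_0-V_0)/\sum_{j<K}w_j$ and $x^t=\tau z^t+X_0$.
\STATE For each level $j$ whose block ends at $t$, in increasing order, update $\bar x_j$ and $\bar z_j$. If $j<K$, pass the block sums to token $j+1$.
\ENDFOR
\STATE Broadcast $\hat x$ along a spanning tree.
\end{algorithmic}
\end{algorithm}

Every token move or transfer carries $O(1)$ vectors between two independent uniform agents, whose expected distance is $\St(2)$. A block at level $j<K$ therefore costs $O(\St(b_j+1))$ messages in expectation, and a block at level $K$ costs $O(n)$. One run of Algorithm~\ref{alg:token} thus has expected cost
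\begin{equation}\label{eq:cost}
O\Bigl(\frac{nN}{2^K}+N\sum_{j<K}2^{-j}\St(b_j+1)\Bigr).
\end{equation}
To estimate $\St$, we analyse the greedy tree of~\cite{iw} on random terminals.

\begin{lemma}\label{lem:steiner}
Suppose that $\alpha>1$ and that $\bar\rho(m)\le\Lambda m^{1/\alpha}$ for $1\le m\le n/2$. Then, for every $b\ge1$,
\[
\St(b)\le\frac{2\alpha\Lambda}{\alpha-1}\,n^{1/\alpha}b^{1-1/\alpha}.
\]
In particular, $\St(b)\le4\nu\sqrt b$ on every graph.
\end{lemma}

\begin{proof}
Put $m_0=\lfloor n/2\rfloor$, and let $o$ be an agent minimising $\rho_{m_0}$. Two sets of more than $n/2$ agents intersect, so $d(i,o)\le\rho_{m_0}(i)+\rho_{m_0}(o)\le2\rho_{m_0}(i)$ for all $i$.

Let $i_1,\dots,i_b$ be the random agents. Join each $i_k$ by a shortest path to the nearest of $o,i_1,\dots,i_{k-1}$. Rank all agents from $0$ to $n-1$ by their distance from $i_k$. Let $Y$ be the least rank among $i_1,\dots,i_{k-1}$, with $Y=n-1$ if $k=1$. The new path has length at most $2\rho_{\min\{Y,m_0\}}(i_k)$. The law of $Y$ does not depend on $i_k$, and
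\[
\E Y=\sum_{m=1}^{n-1}(1-m/n)^{k-1}\le n/k.
\]
By Jensen's inequality, the expected length of the path is at most $2\Lambda\E Y^{1/\alpha}\le2\Lambda(n/k)^{1/\alpha}$. Summing over $k\le b$ proves the first claim. For the second, take $\alpha=2$ and $\Lambda=\nu/\sqrt n$.
\end{proof}

We can now state the upper bounds.

\begin{theorem}\label{thm:upper}
Let $G$ be connected and put $U=\nu\log^2n$. In every dimension $p$, repeated runs of Algorithm~\ref{alg:token} reach expected error at most $\eps$ with the following expected numbers of messages.
\begin{enumerate}[(i)]
\item On $\mathcal C(L,M,R)$ with $Q=\sqrt{LR^2/\eps}+MR/\eps\ge2$, the number is $O(n\log Q+UQ)$.
\item On $\mathcal S(\mu,L)$ with $\kappa\ge2$ and $\eps\le1/2$, the number is $O\bigl((n+U\sqrt\kappa)\log(1/\eps)\bigr)$.
\end{enumerate}
If $\bar\rho(m)\le\Lambda m^{1/\alpha}$ for $1\le m\le n/2$, where $\alpha>1$ and $\alpha\ne2$, then both bounds hold with $U=n^{\max\{1/2,1/\alpha\}}$ and constants depending on $\Lambda$ and $\alpha$. On every graph, a deterministic variant satisfies both bounds with $U=n$.
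\end{theorem}

\begin{proof}
We first arrange that a run of $N$ iterations costs $O(n+UN)$ messages. Put $K_*=\lceil\frac12\log_2n\rceil$ and $K=\min\{J,K_*\}$. Then $nN/2^K\le n+\sqrt n\,N$, so it remains to bound the sum in \eqref{eq:cost} by $O(U)$. Note that $b_j+1\le10\cdot4^j/\omega_j^2$.

In general, take $\omega_j=1/K_*$. By Lemma~\ref{lem:steiner}, each term of the sum is $O(\nu K_*)$. The sum is therefore $O(\nu\log^2n)$.

Under the growth hypothesis, put $\beta=1-2/\alpha\ne0$, and let $j_0$ maximise $\beta j$ over $0\le j<K_*$. Take
\[
\omega_j=(1-2^{-|\beta|/4})\,2^{-|\beta||j-j_0|/4}.
\]
These weights sum to at most $1$, because $j_0$ is an endpoint of the range. Lemma~\ref{lem:steiner} gives
\[
2^{-j}\St(b_j+1)=O\bigl(n^{1/\alpha}2^{\beta j}\omega_j^{-2}\bigr)=O\bigl(n^{1/\alpha}2^{\beta j_0}2^{-|\beta||j-j_0|/2}\bigr).
\]
Since $2^{\beta j_0}\le\max\{1,n^{\beta/2}\}$, the sum is $O(n^{\max\{1/2,1/\alpha\}})$.

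For the deterministic variant, replace each $f_{S_j}$ by $f$ and keep all tokens at one agent. Then each iteration costs $O(n)$ messages.

(i) Put $\lambda=\eps/(6M^2)$. We apply the algorithm to the functions $f_i+g_i^\lambda$, whose gradients are Lipschitz with constant $L'=L+1/\lambda$. Let $H$ be their mean. For any $x$, choose the local copies $x_i=\prox_{\lambda g_i}(x)$. Then
\[
H(x)=f(x)+\frac1n\sum_{i=1}^ng_i(x_i)+\frac{\delta^2}{2\lambda}.
\]
By \eqref{eq:dual}, $\inf H\ge F(x^*)-\lambda M^2/2$. Also $H(x^*)\le F(x^*)$, so $\Delta:=H(x^*)-\inf H\le\lambda M^2/2$. Furthermore,
\begin{equation}\label{eq:smooth}
\err=H(x)-F(x^*)+2M\delta-\frac{\delta^2}{2\lambda}\le H(x)-\inf H+2\lambda M^2.
\end{equation}

Let run $s=1,2,\dots$ use $N=2^{s+4}$ and $z^0=0$. Take $x^0$ to be the previous output, or $0$ for the first run. Write $E_s$ for the expected value of $H-\inf H$ after run $s$. Smoothness gives $\|\nabla H(x^*)\|^2\le2L'\Delta$, and hence
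\[
E_0=H(0)-\inf H\le\Delta+R\|\nabla H(x^*)\|+\tfrac12L'R^2\le2\Delta+L'R^2.
\]
Theorem~\ref{thm:ml} with $x=x^*$ gives $E_s\le E_{s-1}/8+\Delta+4^{-s}L'R^2/16$. By induction, $E_s\le2\Delta+4^{-s}L'R^2$. Stop at the first $s$ with $2^s\ge4Q$. Then $4^s\ge2L'R^2/\eps$, and \eqref{eq:smooth} yields
\[
\E\err\le3\lambda M^2+4^{-s}L'R^2\le\eps.
\]
There are $O(\log Q)$ runs with $O(Q)$ iterations in total.

(ii) Let $N$ be the least power of two that is at least $16\sqrt\kappa$. Start each run with $z^0=x^0$ equal to the previous output, beginning at $0$. If $x^*$ is the minimiser, then $\|x^0-x^*\|^2\le2(f(x^0)-\min f)/\mu$. By \eqref{eq:epoch}, each run reduces the expected objective gap by a factor of at least $4$. Hence $O(\log(1/\eps))$ runs suffice.
\end{proof}

\begin{remark}[Other resources]
With the weights $\omega_j=1/K_*$, a run makes $O(n+N\sqrt n\log n)$ oracle calls, since a level-$j$ block needs at most $2\min\{b_j,n\}$ of them.

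Smallest trees are not essential. A minimum spanning tree of the batch and the token holder, in the metric $d$, is at most twice as long. By~\cite{kry}, a further factor of three buys a tree that at most doubles distances from the token. There are fewer than $2N$ blocks, so with these trees a run takes $O(DN)$ synchronous rounds. This is the same order as $N$ steps of an accelerated gradient method run over a breadth-first spanning tree.
\end{remark}

\section{Lower bounds}\label{sec:lower}
Our hard problems are chains in which each coordinate can be discovered only from the preceding one. Every second link of the chain is hidden in a random cluster of agents. Larger clusters make the chain stiffer, but they are also easier to find. The parameter $\nu$ records the best compromise.

\subsection{Hiding places}
The following notion is akin to the moat packings used to bound Steiner trees~\cite{gw}.

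\begin{definition}[Hiding system]
A \emph{hiding system} consists of sets $C_0,C_1,\dots,C_A$ of $h$ agents each, where $A,h\ge1$, and positive integers $r_1,\dots,r_A$. We require the sets $\mathcal U_a=\{i:d(i,C_a)<r_a\}$, for $1\le a\le A$, to be disjoint from each other and from $C_0$. The \emph{width} of the system is $W=\sum_ar_a$.
\end{definition}

Along any path from $C_0$ to $C_a$, the function $d(\cdot,C_a)$ takes all the values $0,\dots,r_a-1$. The path therefore contains at least $r_a$ agents of $\mathcal U_a$. In particular, $W\le n$.

\begin{lemma}\label{lem:pack}
Every connected graph has a hiding system with $W\sqrt{h/n}\ge\nu/1000$.
\end{lemma}

\begin{proof}
Let $m$ attain the maximum in \eqref{eq:nu}. Put $\rho=\rho_m$ and $h=\lfloor m/256\rfloor+1$, so that $m/256<h\le m$. Maximality of $m$, or $\bar\rho(0)=0$ if $h=1$, gives $\bar\rho(h-1)\le\bar\rho(m)/16$.

Call an agent $i$ \emph{good} if $\rho_{h-1}(i)\le\rho(i)/8$. The sum of $\rho(i)$ over the other agents is at most $8n\bar\rho(h-1)\le n\bar\rho(m)/2$. Hence its sum over the good agents is at least $n\bar\rho(m)/2$.

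Let $\mathcal B(i)=\{i':d(i,i')<\rho(i)/4\}$. Choose a maximal family of good agents $i_1,\dots,i_A$ whose balls $\mathcal B(i_a)$ are pairwise disjoint. For each good $i$, the ball $\mathcal B(i)$ meets some $\mathcal B(i_a)$. Since $\rho$ is $1$-Lipschitz,
\[
d(i,i_a)<\tfrac14\bigl(\rho(i)+\rho(i_a)\bigr)\le\tfrac12\rho(i_a)+\tfrac14d(i,i_a).
\]
Thus $d(i,i_a)<\frac23\rho(i_a)$ and $\rho(i)<\frac53\rho(i_a)$. At most $m$ agents lie at distance less than $\rho(i_a)$ from $i_a$. It follows that
\[
\frac{n\bar\rho(m)}2\le\frac{5m}3\sum_a\rho(i_a).
\]

As $i_a$ is good, we can choose a set $C_a$ of $h$ agents within distance $\rho(i_a)/8$ of it. Put $r_a=\lceil\rho(i_a)/8\rceil$. Distances are integers, so $\mathcal U_a\subseteq\mathcal B(i_a)$, and the sets $\mathcal U_a$ are disjoint. Moreover, $\sum_ar_a\ge3n\bar\rho(m)/(80m)$.

It remains to supply $C_0$. If $r_1\ge\frac12\sum_ar_a$, keep only $C_1$ and choose $C_0$ outside $\mathcal B(i_1)$. This is possible because at least $n-m\ge h$ agents lie there. Otherwise, use $C_1$ as $C_0$ and keep all the other clusters. In both cases $W\ge3n\bar\rho(m)/(160m)$. Multiplying by $\sqrt{h/n}\ge\sqrt{m/n}/16$ gives $W\sqrt{h/n}\ge3\nu/2560$.
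\end{proof}

\subsection{Searching for a chain}
Fix an even integer $P\le p$. A \emph{chain} consists of convex \emph{links} $\phi_0,\dots,\phi_P$, where $\phi_k$ depends only on $x[k]$ and $x[k+1]$. The end links $\phi_0$ and $\phi_P$ depend only on $x[1]$ and $x[P]$, respectively. For $k\ge1$ we require $\phi_k\ge0=\phi_k(0)$.

All even links are held by a set $C_0$ of $h$ agents. Each odd link is held by some set of $h$ agents outside $C_0$. If $I_i$ indexes the links held by agent $i$, then
\[
f_i+g_i=\frac\mu2\|\cdot\|^2+\sum_{k\in I_i}\phi_k,
\]
where $\mu\ge0$ and the links are placed either all in $f_i$ or all in $g_i$. The objective $F=\frac\mu2\|\cdot\|^2+\frac hn\sum_k\phi_k$ does not depend on who holds the odd links.

Give each agent a \emph{depth} $k_i$, initially zero. A message from $i$ to $i'$ replaces $k_{i'}$ by $\max\{k_i,k_{i'}\}$. A query by $i$ increases $k_i$ by one if $k_i\in I_i$, and otherwise leaves it unchanged. The links of one agent involve disjoint sets of coordinates, so all its oracles act separately on these sets. Induction on the steps shows that vectors in $\mathcal M_i$ vanish beyond coordinate $k_i$, and that
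\begin{equation}\label{eq:trunc}
\text{each answer to agent $i$ is unchanged if its links of index greater than $k_i$ are deleted.}
\end{equation}

\begin{lemma}\label{lem:search}
Let $1\le\ell\le P/2$ be an integer, and suppose that one of the following holds.
\begin{enumerate}[(i)]
\item The numbers $h$ and $W$ and the set $C_0$ come from a hiding system.
\item The algorithm is deterministic, $h=\lceil n/4\rceil$ and $W=n$.
\end{enumerate}
Suppose also that the algorithm sends at most $\ell W/16$ messages in expectation, whoever holds the odd links. Then there is an assignment of the odd links for which, with probability at least $1/4$, no agent reaches depth $2\ell$.
\end{lemma}

\begin{proof}
Let \emph{phase $s$} begin when an agent first reaches depth $2s-1$, and end when a holder of link $2s-1$ first does so. No agent reaches depth $2s$ before this phase ends, so the phases are disjoint.

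Define the \emph{$s$th reference run} by giving the odd links $2s-1,2s+1,\dots$ to nobody. By \eqref{eq:trunc}, the true run agrees with it until phase $s$ ends. The reference run is determined by the seed and the holders of the earlier links. In it, an agent outside $C_0$ can reach depth $2s-1$ only by receiving a message from an agent of that depth.

(i) Give link $2s-1$ to $C_{a_s}$, where the labels $a_s$ are independent and equal $a$ with probability $r_a/W$. Call phase $s$ \emph{short} if it ends and contains fewer than $W/2$ messages. This event is determined by the seed and $a_1,\dots,a_s$.

Fix the seed and $a_1,\dots,a_{s-1}$. In the reference run, let $\mathcal K$ be the set of agents that reach depth $2s-1$ before the $\lceil W/2\rceil$th message after the phase begins. Then $\mathcal K$ has fewer than $W/2$ members outside $C_0$, and each is joined to $C_0$ by a path in $\mathcal K$. If $\mathcal K$ meets $C_a$, then it contains at least $r_a$ agents of $\mathcal U_a$. The sets $\mathcal U_a$ are disjoint, so
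\[
\sum_{a\,:\,\mathcal K\cap C_a\ne\varnothing}r_a<\frac W2.
\]
Phase $s$ is short only if $\mathcal K$ meets $C_{a_s}$, so its conditional probability of being short is at most $1/2$. The number of short phases among the first $\ell$ is therefore stochastically dominated by a binomial variable with parameters $\ell$ and $1/2$. Reaching depth $2\ell$ with fewer than $\ell W/4$ messages requires more than $\ell/2$ short phases. Hence
\begin{equation}\label{eq:search}
\mathbb P\bigl(\text{depth $2\ell$ is reached with fewer than $\ell W/4$ messages}\bigr)\le\tfrac12.
\end{equation}
By Markov's inequality, the probability of sending at least $\ell W/4$ messages is at most $1/4$. Thus depth $2\ell$ is missed with probability at least $1/4$. Averaging over the labels gives a fixed assignment with this property.

(ii) Choose the holders inductively. Give link $2s-1$ to the $h$ agents outside $C_0$ that are last to reach depth $2s-1$ in the $s$th reference run. Agents that never reach it count as last. Every completed phase then contains at least $n-2h+1\ge n/4$ messages. So $\ell n/16$ messages cannot complete $\ell$ phases.
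\end{proof}

We are ready to prove the lower bounds.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix a connected graph, a problem class and $\eps>0$, and let $p$ be sufficiently large. Suppose that a span algorithm has expected error at most $\eps$ on every problem of the class. Let $\mathsf m$ be the supremum over the class of its expected number of messages.
\begin{enumerate}[(i)]
\item On $\mathcal C(L,M,R)$ with $Q\ge32$, we have $\mathsf m\ge c\,(n+\nu Q)$.
\item On $\mathcal S(\mu,L)$ with $\kappa\ge2$ and $\eps\le1/256$, we have $\mathsf m\ge c\,(n/\log n+\nu\sqrt\kappa)\log(1/\eps)$.
\end{enumerate}
If the algorithm is deterministic, then $\nu$ may be replaced by $n$ in both bounds.
\end{theorem}

\begin{proof}
Every $g_i$ below is Lipschitz, and the root mean square of the Lipschitz constants is at most $M$. On $\mathcal C(L,M,R)$, it therefore suffices to bound $F(x)-\min F$ from below.

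\emph{Step 1: $\mathsf m\ge n/6$.} Consider the three problems
\begin{align*}
f_i(x)&=\tfrac L2\|x-\sqrt n\,Re_i\|^2,&g_i&=0;\\
f_i(x)&=-M\sqrt n\,x[i],&g_i(x)&=M(\|x\|-R)_+;\\
f_i(x)&=\tfrac\mu2\|x-e_i\|^2,&g_i&=0.
\end{align*}
The first two belong to $\mathcal C(L,M,R)$, with $x^*=Rn^{-1/2}\sum_{i\le n}e_i$. The third belongs to $\mathcal S(\mu,L)$. In each problem, a query by agent $i$ adds at most the direction $e_i$ to its memory.

If $\mathsf m<n/6$, then fewer than $\lfloor n/2\rfloor$ messages are sent with probability at least $1/2$. In that event the output has at most $n/2$ nonzero coordinates. Its error in the three problems is then at least $LR^2/4$, $(1-2^{-1/2})MR$ and $1/2$, respectively. The condition $Q\ge32$ implies $LR^2\ge256\eps$ or $MR\ge16\eps$. So under either (i) or (ii), one of the problems in the class has expected error greater than $\eps$, a contradiction.

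\emph{Step 2: reduction to chains.} Let $h$ and $W$ be as in Lemma~\ref{lem:search}. Suppose that, for every integer $1\le\ell<\ell^*$, there is a chain in the class on which each point with $x[k]=0$ for all $k\ge2\ell$ has error greater than $4\eps$. Then the lemma gives $\mathsf m>\ell W/16$ for all these $\ell$. Hence $W(\ell^*-1)\le16\mathsf m$. Since $W\le n\le6\mathsf m$, we obtain
\begin{equation}\label{eq:ellstar}
\mathsf m\ge W\ell^*/22.
\end{equation}

\emph{Step 3: the class $\mathcal C(L,M,R)$.} Take $\mu=0$, $P=2\ell$ and $\phi_P=0$. Let $x[0]$ stand for the constant $R/\sqrt P$.

First place the links $\phi_k=\frac L4(x[k]-x[k+1])^2$, for $0\le k<P$, in the functions $f_i$. Their gradients are $L$-Lipschitz. All links vanish at the point $x^*$ whose first $P$ coordinates equal $R/\sqrt P$, and $\|x^*\|=R$. If $x[P]=0$, then the Cauchy--Schwarz inequality gives
\[
F(x)-\min F\ge\frac{hL}{4n}\cdot\frac{x[0]^2}P=\frac hn\cdot\frac{LR^2}{16\ell^2}.
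\]

Next place the links $\phi_k=\eta\,|x[k]-x[k+1]|$, for $0\le k<P$, in the functions $g_i$, where $\eta=M\sqrt{n/(2hP)}$. An agent holding $s$ of these links has Lipschitz constant at most $\eta\sqrt{2s}$. The mean square of these constants is thus at most $2\eta^2hP/n=M^2$. The same $x^*$ is a solution, with $r_i^*=0$. If $x[P]=0$, then
\[
F(x)-\min F\ge\frac{h\eta}n\,x[0]\ge\sqrt{\frac hn}\cdot\frac{MR}{3\ell}.
\]
One of the two summands of $Q$ is at least $Q/2$. Using the corresponding chain, we may take $\ell^*=Q\sqrt{h/n}/24$.

\emph{Step 4: the class $\mathcal S(\mu,L)$.} Put $\gamma=(L-\mu)h/(2n)$, and define $q\in(0,1)$ by $q+q^{-1}-2=\mu/\gamma$. Choose an even $P$ with $q^{2(P-2\ell)}\le1/2$. Place in the functions $f_i$ the links
\[
\phi_0=-\frac{L-\mu}2(1-q)x[1],\qquad\phi_k=\frac{L-\mu}4(x[k]-x[k+1])^2,\qquad\phi_P=\frac{L-\mu}4(1-q)x[P]^2,
\]
where $1\le k<P$. Each $f_i$ has Hessian between $\mu I$ and $LI$, and
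\[
f(x)=\frac\mu2\|x\|^2+\frac\gamma2\sum_{k=1}^{P-1}(x[k]-x[k+1])^2+\frac\gamma2(1-q)x[P]^2-\gamma(1-q)x[1].
\]
Using $\mu q=\gamma(1-q)^2$, one checks that the gradient vanishes at $x^*=\sum_{k\le P}q^ke_k$. Therefore
\[
f(0)-\min f=\tfrac12\gamma(1-q)q=\frac{\mu q^2}{2(1-q)}.
\]
If $x$ vanishes beyond coordinate $2\ell$, then strong convexity bounds its relative error below by
\[
\frac{1-q}{q^2}\sum_{k=2\ell+1}^Pq^{2k}=q^{4\ell}\,\frac{1-q^{2(P-2\ell)}}{1+q}\ge\frac{q^{4\ell}}4.
\]
Since $16\eps\le\sqrt\eps$, we may take $\ell^*=\log(1/\eps)/(8\log(1/q))$. The inequality $2\cosh t-2\ge t^2$ gives
\[
\log(1/q)\le\sqrt{\mu/\gamma}\le2\sqrt{n/(\kappa h)}.
\]
We also have $1/q\le2+\mu/\gamma\le2n+2$.

\emph{Step 5: choice of the clusters.} Apply \eqref{eq:ellstar} with the system of Lemma~\ref{lem:pack}. This gives the terms $\nu Q$ and $\nu\sqrt\kappa\log(1/\eps)$. The term $n\log(1/\eps)/\log n$ in (ii) comes from the system of singletons, which has $h=1$, all $r_a=1$ and $W=n-1$. For deterministic algorithms, use Lemma~\ref{lem:search}(ii), where $W\sqrt{h/n}\ge n/2$. Together with Step 1, this proves the theorem.
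\end{proof}

\section{Examples}\label{sec:examples}
At high accuracy on $\mathcal C(L,M,R)$, or for ill-conditioned problems in $\mathcal S(\mu,L)$, the additive terms disappear.

\begin{corollary}\label{cor:tight}
On $\mathcal C(L,M,R)$, suppose that $Q\ge\max\{n,32\}$ and put $T=Q$. On $\mathcal S(\mu,L)$, suppose that $\kappa\ge n$ and $\eps\le1/256$, and put $T=\sqrt\kappa\log(1/\eps)$. In sufficiently high dimension, the optimal expected number of messages for span algorithms satisfies
\[
c\,\nu T\le\mathsf m^*\le C\,\nu T\log^2n.
\]
Suppose in addition that $\bar\rho(m)\le\Lambda m^{1/\alpha}$ for $1\le m\le n/2$. Then, with constants depending on $\Lambda$ and $\alpha$,
\begin{enumerate}[(i)]
\item $\mathsf m^*=\Theta(\sqrt n\,T)$ if $\alpha>2$;
\item $\mathsf m^*=\Theta(n^{1/\alpha}T)$ if $1\le\alpha<2$ and $\bar\rho(\lfloor n/2\rfloor)\ge n^{1/\alpha}/\Lambda$.
\end{enumerate}
\end{corollary}

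\begin{proof}
The hypotheses give $n\le\sqrt{n\kappa}$ in the strongly convex case, and $n\log Q\le n\log n+Q\le2\sqrt n\,Q$ in the other. Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:range}. In (ii), taking $m=\lfloor n/2\rfloor$ in \eqref{eq:nu} shows that $\nu\ge n^{1/\alpha}/\Lambda$. For $\alpha=1$, use the deterministic variant.
\end{proof}

Table~\ref{tab:examples} evaluates these bounds from the usual volume estimates. For instance, an $a\times b$ grid with $a\ge b$ has $\bar\rho(m)=\Theta(\max\{\sqrt m,m/b\})$, so $\nu=\Theta(a)$. A spider is a tree made of at least two equally long paths joined at one end. Taking $m$ comparable to the length of a leg shows that it attains the bound $\sqrt{nD}$ in \eqref{eq:range} up to a constant.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Graph & $\bar\rho(m)$ & Order of $\nu$ & Gap\\
\midrule
Path, cycle & $\Theta(m)$ & $n$ & $O(1)$\\
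Sierpi\'nski gasket & $\Theta(m^{\log_32})$ & $n^{\log_32}$ & $O(1)$\\
Spider & $O(\min\{m,D\})$ & $\sqrt{nD}$ & $O(\log^2n)$\\
Square grid & $\Theta(\sqrt m)$ & $\sqrt n$ & $O(\log^2n)$\\
Cubic grid of dimension $k\ge3$ & $O(m^{1/k})$ & $\sqrt n$ & $O(1)$\\
Expander, hypercube, complete binary tree & $O(\log(m+1))$ & $\sqrt n$ & $O(1)$\\
Star, complete graph & $O(1)$ & $\sqrt n$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{The parameter $\nu$ and the ratio between our upper and lower bounds, under the hypotheses of Corollary~\ref{cor:tight}. Constants may depend on $k$ or on the expansion.}\label{tab:examples}
\end{table}

The table shows that message complexity is not governed by mixing. The complete binary tree has a spectral gap of order $1/n$ and a single-edge bottleneck, yet it needs no more messages than the complete graph, up to a constant. On a path, by contrast, randomisation saves at most a constant factor.

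\section{Conclusion}\label{sec:conclusion}
For span algorithms in high dimension, we determined the total communication needed for decentralised convex optimisation on every connected graph, up to a factor $O(\log^2n)$. Deterministic methods must pay order $n$ messages per accelerated iteration. Randomised methods pay about $\nu(G)$, which depends only on how quickly balls grow and is often of order $\sqrt n$.

We have not closed the logarithmic gap in general, and the square grid is a natural test case. The algorithm also relies on knowledge of the graph and on a shared seed. It would be interesting to reach the same message count with routing decisions made from local information alone.

\appendix
\section{Lower bounds without the span assumption}\label{sec:app}
We modify Definition~\ref{def:alg} by dispensing with the memory subspaces. A message now makes available to the recipient every oracle answer that is available to the sender. An \emph{action} records only its type and the agents involved. As before, the next action is chosen from the seed and all answers so far.

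An agent's query or output may be any measurable function of the seed, the list of actions so far, and the answers available to that agent. Call the algorithm \emph{$(T,\Gamma)$-bounded} if it takes at most $T$ actions and these functions always return points of norm at most $\Gamma$. The proof below uses the random rotations and flattened links of Woodworth and Srebro~\cite{ws}. A union bound accounts for any information conveyed by the schedule.

\begin{theorem}
Parts (i) and (ii) of Theorem~\ref{thm:lower} hold for every $(T,\Gamma)$-bounded randomised algorithm, provided that $p$ is also sufficiently large in terms of $T$ and $\Gamma$.
\end{theorem}

\begin{proof}
Fix $\sigma>0$. In Steps 3 and 4, every link with $k\ge1$ is a multiple of $|t|$ or $|t|^2$, where $t=x[k]-x[k+1]$ or $t=x[P]$. Replace $|t|$ by $(|t|-\sigma)_+$. This preserves convexity and the bounds on the smoothness and Lipschitz constants. In Step 3 it also preserves the solution $x^*$. Next, interpret $x[k]$ as $\langle x,y_k\rangle$, where $y_1,\dots,y_P$ is a uniformly random orthonormal frame in $\R^p$.

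Define depths as before. In the \emph{truncated run}, each query by agent $i$ is answered after deleting its links of index greater than $k_i$. This run satisfies \eqref{eq:trunc} by construction. The proof of \eqref{eq:search} therefore applies to it, with the frame regarded as part of the seed.

Fix the seed, the labels and a list of actions ending in a query or output by agent $i$. By induction, the point $x$ chosen at the last action of the truncated run depends on the frame only through $y_1,\dots,y_{k_i}$. Given these vectors, each later $y_k$ is uniform on the unit sphere of a subspace of dimension at least $p-P$. The standard bound for spherical caps gives
\[
\mathbb P\bigl(|x[k]|>\sigma/2\text{ for some }k_i<k\le P\bigr)\le2P\exp\Bigl(-\frac{(p-P)\sigma^2}{8\Gamma^2}\Bigr).
\]
There are at most $2(2n^2)^T$ lists of actions. Hence, with probability tending to one as $p\to\infty$, none of these exceptional events occurs.

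On this event, every deleted link vanishes at the query. It also vanishes at the proximal points of the truncated functions, whose coordinates on that link are at most those of the query in absolute value. So the true and truncated runs coincide. As in Lemma~\ref{lem:search}, an algorithm sending at most $\ell W/16$ messages in expectation has, with probability at least $1/4-o(1)$, an output with $|x[k]|\le\sigma/2$ for all $2\ell\le k\le P$.

The error bounds for such outputs tend to those in Steps 3 and 4 as $\sigma\to0$. In Step 3, the flattened absolute differences along the chain sum to at least $R/\sqrt P-P\sigma$. In Step 4, the minimiser and the minimum value depend continuously on $\sigma$, and the bound uses only strong convexity. The errors in Step 2 exceed $4\eps$ strictly. Thus its conclusion persists when $\sigma$ is small and $p$ is large.

Finally, in Step 1 replace $e_1,\dots,e_n$ by a random frame. For a fixed list of actions with fewer than $\lfloor n/2\rfloor$ messages, the output depends on at most $n/2$ frame vectors. The same union bound shows that, with probability tending to one, its inner products with the others are at most $\sigma/2$ in absolute value. The three error bounds again change by amounts that vanish with $\sigma$. Step 5 is unaffected.
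\end{proof}

\end{document}
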